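# Choosing the Wasserstein Exponent in Kernel Regression on Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel regression on persistence diagrams requires a choice of $p$-Wasserstein distance, and the known rate of convergence is the same for every $p$. We show that when diagrams have many points, this choice changes the risk by a power of the number of points $N$. If a $k$-dimensional parameter moves independent points whose support has $J$ islands, the effective dimension jumps from $k$ to $k+pJ$ as the training set grows. Among finite exponents, only $p=1$ always keeps up with a linear vectorization. For degree-zero Rips diagrams of uniform point clouds in any dimension at least two, the risk with $n$ training diagrams is $n^{-2/3}+N^{-\min(1,2/p)}$, up to factors $N^{o(1)}$. The proof rests on a rigidity theorem for the bars of these diagrams.

## 1. Introduction

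Persistence diagrams are often used to predict a physical or geometric quantity from the shape of data. One approach converts each diagram to a vector, such as a persistence image [2]. Aggarwal, Nichols and Turner [1] instead average the responses of the training diagrams that lie near the query in the Wasserstein distance $d_p$. For Lipschitz regression functions on diagrams with at most $N$ points, they bound the mean squared error from $n$ observations by $O(n^{-2/(2N+2)})$. The bound is the same for every $p\in[1,\infty]$, and their experiments use $p=2$.

In this paper we ask whether the choice of $p$ matters. For fixed $N$ the metrics $d_p$ are equivalent, so a difference in rates can appear only as $N$ grows. The bound above is then uninformative unless $n$ is exponential in $N$. However, each experiment in [1] has additional structure: a single parameter generates both the diagram and the response. We study models of this kind, in which larger diagrams carry more information about the parameter.

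The closest statistical work gives upper bounds. Póczos et al. [20] treat kernel regression on samples through density estimates. Bernton et al. [5] bound the concentration of Wasserstein approximate Bayesian computation in terms of the convergence rate of empirical measures. Blum [6] quantifies the cost of matching additional summary statistics, an effect that reappears below. Recent minimax results for diagrams concern inference after an embedding [4], or take the diagram as the response [18]. We know of no earlier lower bound separating the exponents $p$ for regression on diagrams.

Two of our exponents are familiar from the theory of empirical measures. An independent sample converges in $W_p$ at rate $N^{-1/(2p)}$ when the support is disconnected, and at about $N^{-\min(1/2,1/p)}$ for a Gaussian law on the line [7, 11]. See [9] for averages of diagrams and [10] for finer fluctuations when $p=2$. These results concern a typical sample. They do not bound regression from below, because the estimator selects atypically close diagrams from a large training set. Moreover, the bars of a point cloud are dependent. For such bars, laws of large numbers [8, 15] and central limit theorems for power sums [16] are known, whereas we need simultaneous control of every bar.

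### 1.1 Our Contributions

(i) *Effective Dimension.* For diagrams with $J$ islands and a $k$-dimensional parameter, we determine the learning curve for every finite $p$, up to logarithms, until it reaches about $1/N$. The rate $n^{-2/(k+2)}$ gives way to
$$(nN^{J/2})^{-2/(k+pJ+2)}$$
at $n=N^{(k+2)/(2p)}$. The lower bound covers all weights that decrease with distance, including Gaussian kernels and nearest neighbors.

(ii) *Comparison with Vectorization.* For independent points with any underlying law, $d_1$ satisfies the same bound as a linear vectorization that identifies the parameter. For every finite $p>1$, a single island makes the estimator polynomially worse over a range of sample sizes.

(iii) *A Threshold for Point Clouds.* For degree-zero Rips diagrams of uniform clouds, we identify the scale of fluctuation in every $d_p$. The risk of the naive kernel estimator levels off at $N^{-1+o(1)}$ for $p\le2$ and at $N^{-2/p+o(1)}$ for $p>2$. No polynomial amount of training data removes this gap.

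### 1.2 Outline

Section 2 fixes notation. Section 3 introduces two models and establishes their covering and small ball properties. Section 4 derives the rates. The appendices contain general lemmas on local averaging and a concentration estimate.

## 2. Persistence Diagrams and Wasserstein Distances

A diagram is a finite multiset in the half-plane $\{x_1\le x_2\}$. We ignore points on the diagonal and essential classes. As in [1], $d_p(X,X')^p$ is the least cost of a partial matching, where a pair costs $\|x-x'\|_p^p$ and an unmatched point costs the $p$th power of its $\ell^p$ distance to the diagonal. For $p=\infty$ we use the largest displacement.

For diagrams with at most $N$ points, set $\bar d_p=N^{-1/p}d_p$ and $X(f)=\sum_{x\in X}f(x)$. If $f$ is Lipschitz and vanishes on the diagonal, the definitions and Hölder's inequality give
$$d_\infty\le d_p,\qquad \bar d_1\le4\bar d_p,\qquad |X(f)-X'(f)|\le \mathrm{Lip}(f)\,d_1(X,X').\tag{1}$$
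We reserve $W_p$ for the Wasserstein distance between probability measures.

The degree-zero Rips diagram of a finite cloud $P$ consists of the points $(0,\ell)$, where $\ell$ runs over the edge lengths of a minimal spanning tree. We call these lengths *bars*. Let $G_t$ be the graph joining points at distance at most $t$. The number of bars longer than $t$ is one less than the number of components of $G_t$. For every nonempty $K\subsetneq P$, the distance $r(K)=\operatorname{dist}(K,P\setminus K)$ is a bar.

Throughout, $N$ is sufficiently large. Positive constants $c,C$ never depend on $n$ or $N$. A quantity is *negligible* if it is smaller than every negative power of $N$.

### 2.1 Motivating Example

Place $N+1$ points on a line, with independent gaps uniform on $[1,2]\cup[3,4]$, and dilate the line by an unknown factor $e^\theta$. The bars are the gaps. Changing $\theta$ by $\delta$ moves the diagram by about $\delta$ in $\bar d_p$.

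Two independent chains with the same $\theta$ differ by about $\sqrt N$ in their number of long gaps. Each surplus bar must travel a distance of order one, so the diagrams are about $N^{-1/(2p)}$ apart. To resolve $\theta$ more finely, the estimator needs training chains with nearly the same count as the query, even though that count says nothing about $\theta$.

## 3. The Many-Point Paradigm

In both models below, a hidden parameter $\theta$ is uniform on $[0,1]^k$. An *outcome* consists of $\theta$ and the remaining randomness that produces the diagram $X$. The *diameter* of a set of outcomes is the $\bar d_p$-diameter of their diagrams.

### 3.1 Diagrams with Islands

**Definition 3.1 (Independent Model).** Let $z_1,\dots,z_N$ be independent of each other and of $\theta$, with law $\mu$ on a compact set $S\subset\mathbb R^2$. Let $\Phi$ be a Lipschitz map from $[0,1]^k\times S$ to the half-plane, and put $X=\{\Phi(\theta,z_i)\}_{i\le N}$.

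We assume that some stable linear vectorization identifies $\theta$. That is, there is a vector-valued Lipschitz function $f$, vanishing on the diagonal, such that $F(\theta)=\int f(\Phi(\theta,z))\,d\mu(z)$ satisfies $|F(\theta)-F(\theta')|\ge|\theta-\theta'|$.

Let $\mu_N$ be the empirical measure of the $z_i$, and set
$$\eta=\frac{\log N}{\sqrt N}.$$
Matching the $z_i$ optimally shows that any two outcomes satisfy
$$\bar d_p(X,X')\le C\big(|\theta-\theta'|+W_p(\mu_N,\mu_N')\big).\tag{2}$$
By Lemma A.3, the event $\mathcal E_*=\{W_1(\mu_N,\mu)\le C\eta\}$ fails with negligible probability. For two outcomes in $\mathcal E_*$, (1) gives
$$|\theta-\theta'|\le N^{-1}|X(f)-X'(f)|+C\eta\le C\big(\bar d_p(X,X')+\eta\big).\tag{3}$$

**Definition 3.2 (Islands).** The model has $J\ge0$ *islands* if the following hold.

1. The law $\mu$ is a mixture, with positive weights $\pi_0,\dots,\pi_J$, of the uniform laws on disjoint closed unit squares $S_0,\dots,S_J$.
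2. For every $\theta$, the sets $I_j(\theta)=\Phi(\theta,S_j)$ are pairwise disjoint, and $I_1(\theta),\dots,I_J(\theta)$ do not meet the diagonal.

Each $I_j$ may be a point, a curve or a region, and $I_0$ may be a band of short bars along the diagonal. The parameter moves these sets without changing their masses. Such islands are seen in the diagrams of crystalline materials [14]. Chains as in Section 2.1 realize every $J$ as a Rips diagram: take $S_j=[2j+1,2j+2]\times[0,1]$, $\Phi(\theta,(u,v))=(0,e^\theta u)$ and $f(x)=x_2-x_1$.

For $p<\infty$, define
$$q(s)=\min\Big(1,\frac{1+Ns^p}{\sqrt N}\Big),\qquad \Psi(s)=\min(s,1)^k\,q(s)^J.$$

**Theorem 3.1 (Small Balls and Covering).** *Suppose the model has $J$ islands and $p<\infty$.*

*(i) For every diagram $x$ and every $s>0$, we have $\mathbb P(\bar d_p(x,X)\le s\mid\theta)\le Cq(s)^J$.*

*(ii) For each $\lambda\ge1$ there is an event $\mathcal E_\lambda$ whose probability of failure is at most $2Je^{-2\lambda^2}$ plus a negligible term. For every $s\ge\eta$, it splits into at most $C\lambda^J/\Psi(s)$ cells of diameter at most $s$.*

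*Proof.* Let $\nu_j$ count the $z_i$ in $S_j$, and write $\nu=(\nu_1,\dots,\nu_J)$.

(i) By compactness, each island is separated from the diagonal and from the other $I_j(\theta)$, uniformly in $\theta$. Two outcomes with the same $\theta$ therefore satisfy $d_p(X,X')^p\ge c|\nu-\nu'|$. The outcomes in the ball thus have at most $C(1+Ns^p)^J$ different count vectors. By Stirling's formula, each has probability at most $CN^{-J/2}$.

(ii) Let $\mathcal E_\lambda$ require that $|\nu_j-N\pi_j|\le\lambda\sqrt N$ for $j\ge1$. Require also that the empirical law of the points in each square be within $(\log N)^{4/5}/\sqrt N$ of uniform in $W_\infty$. Hoeffding's inequality and Lemma A.3 give the probability bound.

For two outcomes in $\mathcal E_\lambda$, compare each empirical measure with the mixture of uniform laws having weights $\nu_j/N$. Then (2) yields
$$\bar d_p(X,X')\le C|\theta-\theta'|+C\big(|\nu-\nu'|/N\big)^{1/p}+o(\eta).$$
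Divide the parameter space into cubes of side at most $cs$, and the range of each count into runs of $1+\lfloor cNs^p\rfloor$ consecutive integers. Each count needs at most $C\lambda/q(s)$ runs. ∎

### 3.2 Uniform Point Clouds

**Definition 3.3 (Cloud Model).** Fix $D\ge2$ and take $k=1$. Let $P$ consist of $N$ independent uniform points in $\Omega=[0,N^{1/D}]^D$, independent of $\theta$. Let $Z$ be its degree-zero Rips diagram, with bars $\ell_1\ge\dots\ge\ell_{N-1}$. We observe $X=e^\theta Z$, the diagram of the dilated cloud $e^\theta P$.

The size of $\Omega$ is only a choice of units. For $p\in[1,\infty]$ put
$$a=\min(1/2,\,1/p).$$
Fix $\varepsilon\in(0,1/4)$. Constants in this model may depend on $\varepsilon$.

**Theorem 3.2 (Rigidity of the Bars).** *There is a set $\mathcal E$ of clouds, of probability at least $1-e^{-N^c}$, on which $\ell_1\le N^{\varepsilon/8}$ and $\sum_j\ell_j\ge cN$. Any two clouds in $\mathcal E$ satisfy*
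$$|\ell_j-\ell_j'|\le\frac{N^{\varepsilon/4}}{\sqrt{\min(j,N-j)}}\qquad(1\le j<N).$$
*Consequently $\bar d_p(Z,Z')\le N^{-a+\varepsilon/2}$ for every $p$.*

**Theorem 3.3 (Small Balls for Clouds).** *If a Borel set $H$ of diagrams with at most $N$ points has $\bar d_p$-diameter at most $N^{-a-\varepsilon}$, then $\mathbb P(Z\in H)\le e^{-N^c}$.*

Both proofs use a unit-rate Poisson cloud in $\Omega$. It has exactly $N$ points with probability at least $c/\sqrt N$, so any bound $e^{-N^c}$ for it transfers to $P$, with a smaller $c$.

Set $L=N^{\varepsilon/(8D+24)}$ and $\Lambda=L^{D+2}$, so that $L\Lambda=N^{\varepsilon/8}$. Call a set *small* if its Euclidean diameter is at most $L$. Let $A(t)$ count the bars of length at most $t$, let $B(t)$ count the longer bars, and let $\beta(t)$ count the small components of $G_t$. Write $\bar A$ and $\bar\beta$ for the Poisson means, which are continuous and monotone.

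We use the following *block decomposition*. Tile $\Omega$ by congruent cubes of side between $5L$ and $10L$, and give them $2^D$ colors according to the parity of their positions. Assign each small component to the block containing its lexicographically first point. For $t\le L$, the small components $K$ assigned to a block, and the values $\min(r(K),L)$, depend only on the cloud within $2L$ of that block. Blocks of one color are therefore independent in the Poisson model. For $t\ge1$, a block receives at most $CL^D$ components.

**Lemma 3.1 (Counting Bars).** *There is a constant $t_1\ge1$ such that, with probability at least $1-e^{-N^c}$, we have $\ell_1\le L$ and*
$$|A(t)-\bar A(t)|\le\Lambda\big(\bar A(t)^{1/2}+1\big)\quad(0\le t\le t_1),$$
$$|B(t)-\bar\beta(t)|\le\Lambda\big(\bar\beta(t)^{1/2}+1\big)\quad(t_1\le t\le L).$$

The proof is in Appendix B. To convert these counts into positions of bars, we must show that the mean curves are nowhere flat.

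*Proof of Theorem 3.2.* For a small finite set $K\subset\Omega$, let $V_K(r)$ be the volume of its $r$-neighborhood in $\Omega$. Then $V_K'(r)=r^{D-1}\sum_{y\in K}\alpha_y(r)$. Here $\alpha_y(r)$ measures the unit vectors $u$ for which $y+ru$ lies in $\Omega$ and has $y$ as its nearest point in $K$.

Each $\alpha_y$ is nonincreasing, by convexity of Voronoi cells. There is an orthant of directions along which every point of $K$ can travel a distance $2L$ inside $\Omega$. Each such direction $u$ is counted by the $y$ maximizing $u\cdot y$. These two observations give
$$cr^{D-1}\le V_K'(r)\le DV_K(r)/r\qquad(0<r\le2L).\tag{4}$$

In the Poisson model, the multivariate Mecke formula shows that for Borel $I\subset(t,\infty)$,
$$\mathbb E\,\#\{K:r(K)\in I\}=\mathbb E\sum_K\int_I V_K'(r)\,e^{V_K(t)-V_K(r)}\,dr,\tag{5}$$
where $K$ ranges over the small components of $G_t$. For $t'>t$, each small component of $G_{t'}$ is either unchanged from $G_t$ or a union of at least two small components. Hence $\beta(t)-\beta(t')\ge\frac12\#\{K:r(K)\le t'\}$. By (4) and (5),
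$$\bar\beta(t)-\bar\beta(t')\ge c\min(1,t'-t)\,\bar\beta(t)\qquad(1\le t\le t'\le L).\tag{6}$$

Every nearest-neighbor edge belongs to the spanning tree, and each edge arises from at most two points. Thus, for $0\le t\le t'\le t_1$,
$$\bar A(t')-\bar A(t)\ge\frac12\int_\Omega\big(e^{-V_{\{y\}}(t)}-e^{-V_{\{y\}}(t')}\big)dy\ge cN(t'^D-t^D)\ge c(t'-t)\bar A(t').\tag{7}$$
The last step uses $\bar A(t')\le CNt'^D$, which follows by counting edges.

Let $\mathcal E$ be the event of Lemma 3.1. Choosing a constant $t$ with $\bar A(t)\le N/4$ shows that $\sum_j\ell_j\ge cN$ on $\mathcal E$.

Take two clouds in $\mathcal E$ with $\ell_j<\ell_j'$. For $t\in[\ell_j,\ell_j')$ we have $B(t)<j\le B'(t)$. If also $t\ge t_1$, then
$$|\bar\beta(t)-j|\le\Lambda(\bar\beta(t)^{1/2}+1).$$
When $j\ge C\Lambda^2$, this forces $|\bar\beta(t)-j|\le2\Lambda\sqrt j$. By (6), the part of $[\ell_j,\ell_j')$ above $t_1$ then has length at most $C\Lambda/\sqrt j$. When $j<C\Lambda^2$, its length is at most $L\le CL\Lambda/\sqrt j$.

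Below $t_1$, use $A'(t)<N-j\le A(t)$ and (7) in the same way. That part has length at most $CL\Lambda/\sqrt{N-j}$, which proves the bound on $|\ell_j-\ell_j'|$.

Summing gives $\|\ell-\ell'\|_2\le N^{\varepsilon/2}$. Finally, $\bar d_p(Z,Z')\le N^{-1/p}\|\ell-\ell'\|_p\le N^{-a}\|\ell-\ell'\|_2$. ∎

*Proof of Theorem 3.3.* We use the longest bars when $p\ge2$, and bars of ordinary length when $p<2$.

**Case $p\ge2$.** By (1), $H$ has $d_\infty$-diameter at most $N^{-\varepsilon}$. We may assume that $H$ contains the diagram $z$ of some cloud in $\mathcal E$, since otherwise $\mathbb P(Z\in H)\le\mathbb P(\mathcal E^c)$.

Counting isolated points gives $\bar\beta(t_1)\ge cN$. By (6) there is $t_*\in[t_1,C\log N]$ with $\bar\beta(t_*)=N^{\varepsilon/2}$. By Lemma 3.1, $z$ has at most $2N^{\varepsilon/2}$ bars longer than $t_*$. Let $U$ be the closed $N^{-\varepsilon}$-neighborhood of these bars and of $t_*$. Then $|U|\le CN^{-\varepsilon/2}$, and if $Z\in H$, every bar of $Z$ longer than $t_*$ lies in $U$.

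Call a small component $K$ of $G_{t_*}$ a *witness* if $r(K)\in(t_*,L)\setminus U$. Since $r(K)$ is a bar, a witness rules out $Z\in H$. By (4), the density integrated in (5) is at most $CL^D$ on $(t_*,L)$, and gives that interval mass $1-o(1)$. Since $L^D|U|\to0$, the Poisson cloud has at least $N^{\varepsilon/2}/2$ witnesses on average.

Each block holds at most $CL^D$ witnesses. For some color, the probabilities that its blocks hold a witness therefore sum to at least $cN^{\varepsilon/2}/L^D$. By independence, the probability of having no witness is at most $\exp(-cN^{3\varepsilon/8})$.

**Case $p<2$.** Now $H$ has $d_1$-diameter at most $4N^{1/2-\varepsilon}$. We isolate independent bars by a shielding construction, of the kind used for variance lower bounds in [3, 16].

Choose at least $cN$ centers, at distance at least $4$ from each other and from $\partial\Omega$. Call a center $o$ a *cage* if:

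- the unit ball about $o$ contains exactly one cloud point $x$, and $|x-o|<1/2$;
- every point of its boundary sphere is within $0.01$ of the cloud.

These events are independent in the Poisson model and have fixed positive probability. So there are at least $cN$ cages, except with probability $e^{-cN}$.

The cloud points within $0.01$ of the sphere are connected by steps of length at most $0.03$. Any cloud point $y\ne x$ is within $|x-y|-0.49$ of one of them. Hence any two such points $y,y'$ are joined, avoiding $x$, by steps shorter than $\max(|x-y|,|x-y'|)$. It follows that $x$ is a leaf of the minimal spanning tree. The bars are therefore those of the cloud with all caged points removed, together with the distance from each caged point to that remaining cloud.

Condition on the set of cages and on the remaining cloud. The caged points are then independent and uniform in their balls of radius $1/2$. The bar of $x$ is a distance function lying between $1-|x-o|$ and $1.01-|x-o|$. For values in $[0.6,0.9]$, its level sets within the ball enclose a ball of radius $0.09$. By the coarea formula, the density of the bar is bounded below on $[0.6,0.9]$.

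Each such bar is thus drawn, with fixed positive probability, from the uniform law on $[0.6,0.9]$. After further conditioning, and outside an event of probability $e^{-cN}$, the diagram consists of a fixed part and $M=\lfloor cN\rfloor$ independent uniform bars.

Divide $[0.6,0.9]$ into $Q=\lfloor N^{\varepsilon/2}\rfloor$ equal intervals, and place a tent function of slope one on each. By (1), membership in $H$ confines the sum of each tent over the $M$ bars to an interval of length $CN^{1/2-\varepsilon}$. At the cost of a factor $C\sqrt N$, replace $M$ by a Poisson variable of mean $M$. The $Q$ sums become independent, identically distributed and asymptotically normal. Their standard deviation has order $(N/Q^3)^{1/2}\asymp N^{1/2-3\varepsilon/4}$, so each lies in its interval with probability at most $1/2$. The resulting bound is $C\sqrt N\,2^{-Q}$. ∎

## 4. Asymptotic Guarantees and Lower Bounds

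**Definition 4.1 (Regression Setup).** In either model, let $Y=g(\theta)+\xi$. The noise $\xi$ is independent of the outcome, with mean zero and variance $\sigma^2\in(0,\infty)$. The function $g$ belongs to the class $\mathcal F$ of 1-Lipschitz functions bounded by one. We observe $X$ and $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The risk of an estimator is
$$\mathcal R(\hat m)=\sup_{g\in\mathcal F}\mathbb E\big(\hat m(X)-g(\theta)\big)^2.$$

**Definition 4.2 (Estimators).** A *local average* is an estimator $\hat m(X)=\sum_iw_iY_i$ whose weights are nonnegative functions of $(X,X_1,\dots,X_n)$ with sum at most one. It is *$d_p$-monotone* if $w_i\ge w_j$ whenever $d_p(X,X_i)\le d_p(X,X_j)$.

The *naive kernel estimator* averages the $Y_i$ with $\bar d_p(X,X_i)\le h$, and returns zero if there are none. We write $\mathcal R_p$ for the infimum of its risk over deterministic $h>0$.

The naive estimator is the one in the rate theorem of [1]. Monotone local averages also include Gaussian kernels and nearest-neighbor averages with ties included, under any tuning based on the predictors.

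**Remark 4.1.** For $m(X)=\mathbb E[Y\mid X]$,
$$\mathbb E(\hat m(X)-g(\theta))^2=\mathbb E(\hat m(X)-m(X))^2+\mathbb E(m(X)-g(\theta))^2.$$
The last term is at most the mean squared error of any estimate of $\theta$ from $X$. It is $O(1/N)$ in the independent model, by inverting $F$. It is at most $N^{-1+o(1)}$ in the cloud model, by using the total bar length and Theorem 3.2. Lower bounds of larger order therefore also hold for the error $\mathbb E(\hat m-m)^2$ considered in [1].

**Theorem 4.1 (General Upper Bound).** *In the independent model, for any $\mu$ and any $p<\infty$,*
$$\mathcal R_p\le C\Big(n^{-2/(k+2)}+\Big(\frac{\log^2N}{N}\Big)^{1/p}\Big).$$
*The naive kernel estimator applied to the vectors $X(f)/N$ satisfies the same bound with $p=1$.*

*Proof.* Since $S$ is bounded, $W_p\le CW_1^{1/p}$. Take $h=C\max(n^{-1/(k+2)},\eta^{1/p})$. By (2), splitting $\mathcal E_*$ according to $\theta$ gives at most $Ch^{-k}$ cells of diameter at most $h$. Apply Lemma A.1 together with (3). For the vectorization, use the distance $|X(f)-X'(f)|/N$, which is at most $C\bar d_1(X,X')$, and the first inequality in (3). ∎

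**Theorem 4.2 (Rate of Convergence with Islands).** *Suppose the model has $J$ islands and $p<\infty$. Let $\delta\in(0,1]$ solve $n\delta^2\Psi(\delta)=1$. Then*
$$\mathcal R_p\le C(\log N)^J\max(\delta,\eta)^2.$$
*If $\delta\ge\eta$, every $d_p$-monotone local average satisfies $\mathcal R(\hat m)\ge c\delta^2$. Up to constants, $\delta^2$ is given by the following table.*

| Training size | $\delta^2$ |
|---|---|
| $n\le N^{(k+2)/(2p)}$ | $n^{-2/(k+2)}$ |
| $N^{(k+2)/(2p)}\le n\le N^{J/2+(k+2)/p}$ | $(nN^{J/2})^{-2/(k+pJ+2)}$ |
| $n\ge N^{J/2+(k+2)/p}$ | $(nN^{-J/2})^{-2/(k+2)}$ |

*Proof.* The rows correspond to $q(\delta)\asymp1$, $q(\delta)\asymp\sqrt N\delta^p$ and $q(\delta)\asymp N^{-1/2}$. For the upper bound, apply Lemma A.1 to $\mathcal E_*\cap\mathcal E_{\log N}$ with $h=\max(\delta,\eta)$, using (3) and Theorem 3.1(ii).

For the lower bound we may assume that $\delta$ is below a small constant. Otherwise $q(\delta)=1$, and the last assertion of Lemma A.2 applies.

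Fix small constants $\rho,\kappa\in(0,1)$, to be chosen in that order. Let $T(s)$ count the training diagrams within $s$ of $X$. Let $T^\circ(s)$ count those among them with $|\theta_i-\theta|\le\kappa\delta$. Put $s_l=2^l\delta$ for $l\ge0$, stopping when $s_l$ first exceeds the diameter of the model, which is bounded. Define
$$\tau_l=\rho\,2^{-l/2}\,n\Psi(s_l).$$

Choose a constant $\lambda$ with $\mathbb P(\mathcal E_\lambda)\ge0.9$, and split this event into $M\le C/\Psi(s_l)$ cells of diameter at most $s_l$. Of the $n+1$ outcomes, at most $(\tau_l+1)M$ lie in cells containing at most $\tau_l+1$ of them. By exchangeability, and since $n\Psi(s_l)\ge c2^l\delta^{-2}$,
$$\mathbb P\big(\mathcal E_\lambda,\ T(s_l)\le\tau_l\big)\le\frac{C(\tau_l+1)}{n\Psi(s_l)}\le C\rho2^{-l/2}+C\delta^22^{-l}.$$
These probabilities sum to at most $0.1$ when $\rho$ and $\delta$ are small.

Conditioning on the query and on $\theta_i$, Theorem 3.1(i) gives
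$$\mathbb E\,T^\circ(2s_l)\le Cn(\kappa\delta)^kq(s_l)^J\le C\kappa2^{-l}n\Psi(s_l).$$
Thus $\mathbb P(T^\circ(2s_l)>\tau_l/4)\le C\kappa2^{-l/2}/\rho$. These probabilities also sum to at most $0.1$ when $\kappa$ is small. Hence, with probability at least $0.7$,
$$T^\circ(s)\le T(s)/4\quad\text{for all }s\ge\delta,\qquad T^\circ(\delta)\le\delta^{-2}.$$

Monotone weights are a mixture, of total mass at most one, of uniform weights on closed balls about $X$. On the event above, balls of radius at least $\delta$ contribute weight at most $1/4$ to the indices with $|\theta_i-\theta|\le\kappa\delta$. So either those indices have total weight at most $1/2$, or weight at least $1/4$ falls on the $T^\circ(\delta)$ of them within distance $\delta$. In the second case $\sum_iw_i^2\ge\delta^2/16$. Lemma A.2 at scale $\kappa\delta$ now gives the lower bound. ∎

The middle row has the form of the classical rate in dimension $k+pJ$. A discrepancy of size $j$ in an island's count costs $j^{1/p}$, so each count behaves like $p$ additional dimensions. For $p=1$ this regime begins only once the risk has fallen to about $1/N$. The last row is reached before that point only if $p>2$.

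For example, take the chain of Section 2.1 with $n\asymp N^{3/2}$. Using $d_1$, or simply the total bar length, gives risk $O(\log^2N/N)$. Every $d_2$-monotone local average has risk at least $cN^{-4/5}$. More generally, fix $p>1$ and any polynomial bound on $n$. Letting $J$ be large shows that the exponent $1/p$ in Theorem 4.1 cannot be improved.

For uniform clouds, the obstruction comes instead from the longest bars, and it appears only beyond $p=2$.

**Theorem 4.3 (Rate of Convergence for Point Clouds).** *In the cloud model, fix $D\ge2$ and $p\in[1,\infty]$. If $N\to\infty$ and $\log n\le N^{o(1)}$, then*
$$\mathcal R_p=N^{o(1)}\Big(n^{-2/3}+N^{-\min(1,\,2/p)}\Big).$$

*Proof.* Fix $\varepsilon$ and let $\mathcal E$ be as in Theorem 3.2.

**Upper bound.** Take $h=\max(n^{-1/3},N^{-a+\varepsilon})$. For two outcomes whose clouds lie in $\mathcal E$,
$$\bar d_p(X,X')\le CN^{-a+\varepsilon/2}+CN^{\varepsilon/8}|\theta-\theta'|.$$
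These outcomes therefore split into at most $1+CN^{\varepsilon/8}/h$ cells of diameter at most $h$. Applying (1) to the total bar length gives
$$|e^\theta-e^{\theta'}|\sum_j\ell_j\le d_1(X,X')+e\,d_1(Z,Z').$$
Hence $\bar d_p(X,X')\le h$ implies $|\theta-\theta'|\le Ch$. Lemma A.1 yields $\mathcal R_p\le CN^{2\varepsilon}(n^{-2/3}+N^{-2a})$.

**Lower bound.** Lemma A.2 gives $\mathcal R_p\ge cn^{-2/3}$. It remains to show that every bandwidth has risk at least $cN^{-2a-6\varepsilon}$.

Suppose first that $h\le\frac12N^{-a-\varepsilon}$. Given $X$ and $\theta_i$, the diagrams $z$ with $\bar d_p(X,e^{\theta_i}z)\le h$ form a set of diameter at most $2h$. By Theorem 3.3, the ball about $X$ contains a training diagram with probability at most $ne^{-N^c}\to0$. Taking $g\equiv1$ gives risk at least $1/2$.

Now suppose $h>\frac12N^{-a-\varepsilon}$. Put $\delta=N^{-a-3\varepsilon}$ and $\zeta=N^{-\varepsilon}$, and let $W$ be the total weight of the indices with $|\theta_i-\theta|\le\delta$. We show that $W$ is not close to one on average. Condition on $Z=z$, let $P'$ be an independent cloud with diagram $Z'$, and define
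$$\Gamma(\theta)=\int_{-\delta}^{\delta}\mathbb P\big(P'\in\mathcal E,\ \bar d_p(z,e^uZ')\le he^{-\theta}\big)\,du.$$
This function is nonincreasing. For $\theta\in[1/4,3/4]$, homogeneity of $d_p$ shows that $\Gamma(\theta)$ is the probability that a training outcome lies in the ball, has its cloud in $\mathcal E$, and satisfies $|\theta_i-\theta|\le\delta$.

On $\mathcal E$, replacing $u$ by $u+3\delta$ moves $e^uZ'$ by at most $C\delta N^{\varepsilon/8}=o(h\zeta)$. So a training outcome lies in the ball and satisfies $\theta_i-\theta\in[2\delta,4\delta]$ with probability at least $\Gamma(\theta+\zeta)$.

The function $\gamma=\log\max(\Gamma,1/(8n))$ is monotone, with total variation at most $\log(8n)$. Therefore
$$\int_{1/4}^{3/4}\big(\gamma(\theta)-\gamma(\theta+\zeta)\big)\,d\theta\le\zeta\log(8n)\longrightarrow0.$$
Outside a set of $\theta$ of measure $o(1)$, uniformly in $z$ and $h$, the integrand is at most $\log2$. For such $\theta$, either $\Gamma(\theta)\le1/(4n)$ or $\Gamma(\theta+\zeta)\ge\Gamma(\theta)/2$.

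In the first case, the conditional mean of $W$ is at most $1/4+n\mathbb P(\mathcal E^c)$. In the second it is at most $2/3+n\mathbb P(\mathcal E^c)$. Indeed, given their number, the training outcomes in the ball are independent draws conditioned to lie there. Thus $\mathbb E(1-W)\ge1/6-o(1)$, and Lemma A.2 gives risk at least $c\delta^2$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

On these clouds the choice $p=2$ made in [1] is therefore the largest exponent that loses no power of $N$. With the bottleneck distance, the risk does not decay at any polynomial rate.

**Remark 4.2.** The lower bounds do not cover bandwidths selected using the responses. Theorem 4.3 concerns the naive kernel in degree zero, and we do not prove a version for higher homology.

## Appendix A. Technical Lemmas

The first lemma adapts the covering argument of [13, 1] to allow exceptional outcomes. It holds for any pseudometric in place of $\bar d_p$.

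**Lemma A.1 (Risk from a Covering).** *Suppose an event $\mathcal E$ of probability $1-\alpha$ splits into $M\ge1$ cells of diameter at most $h$. Suppose also that two outcomes in $\mathcal E$ with $\bar d_p(X,X')\le h$ always satisfy $|\theta-\theta'|\le C_0h$. Then the naive estimator with bandwidth $h$ has risk at most $C(C_0^2h^2+M/n+\alpha M)$.*

*Proof.* Every local average has error
$$\mathbb E\Big(\sum_iw_ig(\theta_i)-g(\theta)\Big)^2+\sigma^2\,\mathbb E\sum_iw_i^2.\tag{8}$$
Queries outside $\mathcal E$ contribute at most $C\alpha$.

Suppose the query lies in a cell of probability $\pi$. The number $T$ of training diagrams in its ball dominates a $\mathrm{Bin}(n,\pi)$ variable, so $\mathbb E(1+T)^{-1}\le1/((n+1)\pi)$. Since $\sum_iw_i^2+\mathbf 1_{\{T=0\}}\le2/(1+T)$, summing over cells shows that noise and empty balls contribute at most $CM/n$.

The same binomial bound, applied to the other $n-1$ outcomes, shows that training outcomes outside $\mathcal E$ have expected total weight at most $\alpha/\pi$. They contribute at most $C\alpha M$. Every other index in the ball satisfies $|g(\theta_i)-g(\theta)|\le C_0h$. ∎

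**Lemma A.2 (Risk from Dispersed Weights).** *For a local average and $0<\delta\le1$, put $W=\sum_iw_i\mathbf 1_{\{|\theta_i-\theta|\le\delta\}}$. Then*
$$\mathcal R(\hat m)\ge c\,\mathbb E\Big[\delta^2(1-W)^2+\sum_iw_i^2\Big].$$
*In particular, $\mathcal R(\hat m)\ge cn^{-2/(k+2)}$.*

*Proof.* Take a uniformly shifted grid of cubes of diameter $\delta$ in $\mathbb R^k$. On each cube, let $g$ be the distance to its boundary times an independent fair sign. Then $g\in\mathcal F$, and $v=\mathbb E_g\,g(\theta)^2$ is a constant multiple of $\delta^2$ that does not depend on $\theta$. Moreover $\mathbb E_g\,g(\theta)g(\theta')\le v\mathbf 1_{\{|\theta-\theta'|\le\delta\}}$. Therefore
$$\mathbb E_g\Big[g(\theta)\Big(g(\theta)-\sum_iw_ig(\theta_i)\Big)\Big]\ge v(1-W).$$
By Cauchy–Schwarz, the squared bias in (8) averages to at least $v(1-W)^2$. This proves the first assertion.

For the second, take $\delta=n^{-1/(k+2)}$. With probability at least $1/2$, at most $C\delta^{-2}$ parameters lie within $\delta$ of $\theta$. In that case $\sum_iw_i^2\ge c\delta^2W^2$. ∎

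**Lemma A.3 (Matching Bounds).** *Let $\mu_N$ be the empirical measure of $N$ independent points with law $\mu$.*

*(i) If $\mu$ has bounded support in the plane, then $\mathbb P(W_1(\mu_N,\mu)>C\eta)$ is negligible.*

*(ii) If $\mu$ is uniform on a square, then for each $b>0$ there is $C$ such that $W_\infty(\mu_N,\mu)\le C(\log N)^{3/4}/\sqrt N$ with probability at least $1-CN^{-b}$.*

Part (i) follows from the bound $\mathbb EW_1\le C\eta$ in [11, Theorem 1] and McDiarmid's inequality. Part (ii) is due to Leighton and Shor [17]; see [12, Theorem 1.1] for this formulation.

## Appendix B. Additional Proofs

*Proof of Lemma 3.1.* It suffices to treat the Poisson cloud. Call an event *likely* if it fails with probability at most $N^Ce^{-cL}$. In a tiling by cubes of side a small multiple of $L$, it is likely that every tile is occupied. Then $G_L$ is connected and $\ell_1\le L$.

We use one consequence of the block decomposition twice. Suppose each block contributes a variable in $[0,CL^D]$, depending only on the cloud within $2L$ of it, and the total has mean $\bar s$. Bernstein's inequality, applied to each color, shows that the total is likely to be within $L^{D+1}(\sqrt{\bar s}+1)$ of $\bar s$.

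*Short bars.* Choose $t_0<1$ so that a ball of radius $t_0$ has volume at most $1/2$. The expected number of self-avoiding paths with $\lfloor L\rfloor$ steps in $G_{t_0}$ is at most $N2^{-\lfloor L\rfloor}$. It is therefore likely that all components of $G_t$ are small for $t\le t_0$.

Write $A(t)=\sum_K(|K|-1)$. Keep only the small components, and truncate each block's contribution at $CL^D$. By Poisson tail bounds, it is likely that this changes nothing. By Cauchy–Schwarz, it changes the mean by $o(1)$. The block estimate now applies at each fixed $t\le t_0$.

*Intermediate bars.* Let $t_0\le t\le t_1$, with $t_1$ chosen below, and tile $\Omega$ by cubes of side between $1$ and $2$. Only boundedly many components of $G_t$ come within $t_1$ of a given tile. Resampling that tile therefore changes the number of components by at most $C$.

Now $A(t)$ is the number of points minus the number of components. By McDiarmid's inequality and a Poisson tail bound, it is likely that $|A(t)-\bar A(t)|\le L\sqrt N$. This suffices, because $\bar A(t)\ge cN$ by (7).

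*Long bars.* The block estimate applies directly to $\beta(t)$ for $1\le t\le L$. To obtain $|B(t)-\beta(t)|\le1$, we show that at most one component fails to be small. We use the standard contour argument for geometric graphs [19].

Suppose $K$ and $K'$ are distinct components of $G_t$, with $t\ge t_1$, and both have diameter greater than $L$. The closed $t/2$-neighborhood of $K$ in $\Omega$ is connected and misses $K'$ and its edges. Let $O$ be the component of its complement that contains $K'$. The sets $\overline O$ and $\Omega\setminus O$ are closed and connected. Since a cube is unicoherent, their intersection $\Sigma$ is connected. It separates $K$ from $K'$ and lies at distance at least $t/2$ from the whole cloud.

The set $\Sigma$ cannot fit in an axis-parallel cube of diameter $L/2$. Indeed, as $D\ge2$, the complement of such a cube in $\Omega$ is connected, and it meets both $K$ and $K'$.

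Tile $\Omega$ by cubes of side between $t_1/(8\sqrt D)$ and $t_1/(4\sqrt D)$. Every tile meeting $\Sigma$ is empty, so there is a self-avoiding path of at least $cL$ touching empty tiles. Choose $t_1$ so that a tile is empty with probability at most $3^{-D-1}$. Such a path then exists with probability at most $CN3^{-cL}$. This single event covers all $t\ge t_1$.

*Uniformity in $t$.* The functions $A,\beta$ are monotone, and their means are continuous, monotone and at most $N$. Apply the preceding bounds at $O(N)$ values of $t$, between which the relevant mean changes by at most one. The spare factor $L$ in $\Lambda=L^{D+2}$ absorbs the interpolation error. ∎
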